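\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{A transfer principle for functions of\\ hidden Markov models with comparable emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
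\maketitle

\begin{abstract}
Given the hidden path, the observations of a hidden Markov model are independent, so limit theorems for independent variables apply to them, with a centering and a scaling that depend on the path. We show that such a conditional central limit theorem implies the unconditional one, for an \emph{arbitrary} measurable function of the observations. The hidden chain is assumed finite, irreducible and aperiodic (a lattice field under Dobrushin's condition is also allowed), and the emission laws are assumed to have bounded likelihood ratios. Under the same assumptions, conditional Tracy--Widom, Gumbel and Poisson limits carry over unchanged. The transfer is uniform in the function and in the dimension, but an example shows that it cannot preserve polynomial rates.
\end{abstract}

\section{Introduction}

Let $W=f(X)$, where $X=(X_1,\dots,X_n)$ has coordinates in arbitrary measurable spaces and $f$ is real valued and measurable. To measure how far a law $\nu$ on $\R$ is from being normal, without assuming that it has moments, set
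\[
d_{\cN}(\nu)\coloneqq\inf_{a\in\R,\ b>0}\ \sup_{x\in\R}\big|\nu((-\infty,x])-\PP(a+b\,\cN\le x)\big|,
\]
where $\cN$ is standard normal. A sequence $W_n$ is \emph{asymptotically normal} if $d_\cN(\Law W_n)\to0$, that is, if it converges to $\cN$ after some deterministic centering and scaling. For other limit laws we use the L\'evy distance $d_L$.

For independent coordinates there are many routes to asymptotic normality, among them the perturbative bounds of Chatterjee~\cite{C1} and of Lachi\`eze-Rey and Peccati~\cite{LRP}. Houdr\'e and Kerchev~\cite{HK} carried these bounds over to hidden Markov models, in which the $X_i$ are drawn independently from laws selected by an unobserved Markov chain $Z$. They encode the model by stacks of independent instructions, and then estimate the differences of the encoded function anew in each application. The other results we know of for dependent inputs also rest on some structure of $f$. They treat additive functionals~\cite{ZX}, log-likelihoods~\cite{Han}, differentiable functionals of the empirical measure~\cite{FJ}, or geometric statistics with dependent marks~\cite{CXY}. Closest in spirit to a general transfer is the work of de~Bernardini, Gallesco and Popov~\cite{BGP}, who compare in total variation the unordered sample of a nearly independent chain with an iid sample. This concerns symmetric $f$, and the bound does not tend to zero with $n$.

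The present paper shows that, for asymptotic normality, no structure of $f$ is needed to get from the independent case to the hidden Markov case. Given $Z$, the theory of independent, non-identically distributed variables applies. When it succeeds, it says that $W$ is close in law to $a(Z)+b(Z)\cN$. The functions $a$ and $b$ are in general implicit, nonlinear and nonlocal, and a second limit theorem for them seems to be required. We prove that this second theorem holds automatically when the hidden chain is finite, irreducible and aperiodic and the emission laws have bounded likelihood ratios, as in the geometric applications of~\cite{HK}. Namely, $b(Z)$ is asymptotically constant and $a(Z)$ is asymptotically normal, possibly degenerate. The same is true when $\cN$ is replaced by any nondegenerate law $F$ which is not comparable to one of its translates and has lighter than lognormal tails. The hidden chain can then only add an independent normal term to the limit, and it adds nothing unless $F$ already has a Gaussian factor.

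The paper is organized as follows. Section~\ref{s:main} states the results, examines their assumptions, and cuts the hidden process into independent blocks. Section~\ref{s:bounds} contains the proofs. Their main idea is that the conditional characteristic function extends analytically in the hidden variables, and that in the limit this extension has no zeros, which forces its phase to be locally affine. Some applications are given in Section~\ref{s:app}.

\section{Normal approximation via conditioning}\label{s:main}

Let $I$ be a finite set of sites, $\cS$ a finite set of states, and $Z$ a random element of $\cS^I$ of one of the following two kinds.
\begin{itemize}
\item[(H1)] $I=\{1,\dots,N\}$, and $Z$ is a Markov chain with initial law $\mu$ and with an irreducible and aperiodic transition matrix $P$.
\item[(H2)] $I\subset\mathbb{Z}^d$, and $Z$ is a nearest neighbor Markov field with full support, whose one-site conditional probabilities are at least $p>0$. The row and column sums of its Dobrushin matrix $(c_{ij})$ are at most $\vartheta<1$. Here $c_{ij}$ is the largest change, in total variation, of the conditional law at $i$ caused by changing the state at $j$.
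\end{itemize}
Given $Z=z$, the observation $X=(X_i)_{i\in I}$ has the product law $\PP_z\coloneqq\bigotimes_i m_{i,z_i}$. The emission laws are assumed to be \emph{comparable}:
\begin{equation}\label{eq:E}
m_{i,s}\le K\,m_{i,s'}\qquad\text{for all } i\in I \text{ and } s,s'\in\cS .
\end{equation}
This holds for any positive emission matrix on a finite alphabet. It also holds, with $K=c_M/c_m$, for the covering and Voronoi models of~\cite[Section~4]{HK}. The \emph{constants of the model} are $\cS$ and $K$, together with $(\mu,P)$ or $(d,p,\vartheta)$. In a sequence of models indexed by $n$ the constants are fixed. Everything else, including $I$, the observation spaces and the emission laws, may depend on $n$.

Let $W=f(X)$ and let $\nu_z$ be the law of $W$ under $\PP_z$. Since $\PP_z$ is a product measure, $d_\cN(\nu_z)$ can be estimated by any method designed for independent variables. For instance, \cite[Theorem~2.2]{C1} bounds it in terms of the one-site differences of $f$ itself, with no encoding. Our first result says that nothing more is required.

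\begin{thm}\label{thm:normal}
Assume \textup{(H1)} or \textup{(H2)}, and~\eqref{eq:E}. There is a function $\omega$, depending only on the constants of the model and with $\omega(\delta)\to0$ as $\delta\to0$, such that for every measurable $f$,
\[
d_\cN(\Law W)\le\omega\big(\E\,d_\cN(\nu_Z)\big).
\]
\end{thm}

This is a special case of a statement about general limit laws. Let $\xi$ have a nondegenerate law $F$, and consider two conditions.
\begin{itemize}
\item[(R)] There are no $c\ne0$ and $C<\infty$ such that $C^{-1}F\le\Law(\xi+c)\le CF$.
\item[(T)] $\limsup_{y\to\infty}\,-\ln\PP(|\xi|>y)/(\ln y)^2=\infty$.
\end{itemize}
Say that $F$ has a \emph{Gaussian factor} if it is the convolution of a probability measure with a nondegenerate normal law.

\begin{thm}\label{thm:general}
Consider a sequence of models satisfying \textup{(H1)} or \textup{(H2)}, and~\eqref{eq:E}. Let $W_n=f_n(X)$ with $f_n$ measurable, and let the nondegenerate law $F$ satisfy \textup{(R)} and \textup{(T)}. Assume that, for some functions $a_n$ and $b_n>0$ of the hidden path,
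\begin{equation}\label{eq:Q}
d_L\Big(\Law\Big(\frac{W_n-a_n(Z)}{b_n(Z)}\,\Big|\,Z\Big),\,F\Big)\longrightarrow0\quad\text{in probability.}
\end{equation}
Let $\alpha_n$ and $\beta_n$ be medians of $a_n(Z)$ and $b_n(Z)$. Then $b_n(Z)/\beta_n\to1$ in probability, and there is a bounded sequence $\tau_n\ge0$ such that, with $\cN$ independent of $\xi$,
\[
d_L\Big(\frac{a_n(Z)-\alpha_n}{\beta_n},\ \tau_n\cN\Big)\to0,
\qquad
d_L\Big(\frac{W_n-\alpha_n}{\beta_n},\ \xi+\tau_n\cN\Big)\to0 .
\]
If $F$ has no Gaussian factor, then $\tau_n\to0$, and so $(W_n-\alpha_n)/\beta_n$ converges in law to $F$. Condition \textup{(T)} is not needed when $b_n$ does not depend on the path.
\end{thm}

If (R) fails, then iterating the two inequalities shows that both tails of $F$ are bounded below by exponentials. So (R) holds as soon as one tail decays faster than exponentially. The normal, Tracy--Widom, Gumbel, Poisson and gamma laws therefore satisfy (R) and (T). A law with a Gaussian factor has both tails bounded below by some $e^{-Cy^2}$, so among these examples only the normal law has one.

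Theorem~\ref{thm:general} is not a formal consequence of averaging over $Z$, which a priori gives an arbitrary mixture of locations and scales. In a random environment, conditional and unconditional limits are often different. In the growth model of Gravner, Tracy and Widom~\cite{GTW}, the first is Tracy--Widom and the second is normal, on a larger scale. There each hidden variable governs an unbounded number of observations, which~\eqref{eq:E} excludes.

\begin{rem}\label{rem:sharp}
The following examples show what can and cannot be improved. In (i)--(v) the $Z_i$ are independent fair signs. A \emph{noisy copy} of $Z_i$ is $Z_i$ times an independent sign of mean $\rho\in(0,1)$.

(i) Mutual absolute continuity cannot replace~\eqref{eq:E}. Take $m_{i,\pm}=N(\pm1,1)$ and $W=X_1$.

(ii) Condition (R) is necessary. If it fails, take the laws of $\xi$ and $\xi+c$ as emission laws, and $W=X_1$. The centering then takes two values.

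(iii) Condition (T) cannot be dropped. For noisy copies and $W_n=\exp(n^{-1/2}\sum_{i\le n} X_i)$, \eqref{eq:Q} holds with $F$ lognormal, $a_n=0$ and $b_n=\exp(\rho n^{-1/2}\sum_{i\le n} Z_i)$.

(iv) If $F=F'*N(0,v)$ with $v>0$, then $\tau_n$ need not vanish. Take noisy copies, attach to $X_1$ an independent $\xi'$ of law $F'$, and let $W_n=\xi'+(v/(n(1-\rho^2)))^{1/2}\sum_{i\le n} X_i$.

(v) Polynomial rates do not transfer. Let $m_{1,\pm}$ be $N(\pm\ep,1)$ conditioned on $[-1/\ep,1/\ep]$, so that $K=e^2$, and let $W=X_1$. For small $\ep$, $d_\cN(\nu_z)\le e^{-1/(3\ep^2)}$. With $\Phi$ the distribution function of $\cN$, that of $W/\sqrt{1+\ep^2}$ is $\Phi-\ep^4\Phi^{(4)}/12+O(\ep^6)$. As $\Phi^{(4)}$ is not in the span of $\Phi'$ and $\Phi''$, we get $d_\cN(\Law W)\ge c\ep^4$. So the best nondecreasing $\omega$ is at least $c(\ln(1/\delta))^{-2}$. Our proof, which uses compactness, gives no explicit $\omega$.

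(vi) It is not enough to assume normality for iid inputs. Let $X$ be a noisy copy of a stationary symmetric chain on $\{\pm1\}$ with positive transitions, such that $c=\E X_1X_2<0$. Then $|\sum_{i<n}X_iX_{i+1}-cn|/\sqrt n$ has a half-normal limit, although it is asymptotically normal for every fixed nondegenerate iid law on $\{\pm1\}$.
\end{rem}

\subsection{Construction of independent blocks}

Assumptions (H1) and (H2) are used only through the next lemma. It says that revealing a sparse set of states has little effect on the law of any given function of $Z$, and yet splits $Z$ into independent blocks of bounded size.

\begin{lem}\label{lem:blocks}
For every $\ep>0$ there are $L<\infty$ and $\kappa>0$, depending only on $\ep$ and the constants of the model, and a random set $J\subset I$ independent of $Z$, with the following properties.
\begin{itemize}
\item[\textup{(a)}] $\Var(\E[G(Z)\,|\,J,Z_J])\le\ep\Var G(Z)$ for every $G:\cS^I\to\R$.
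\item[\textup{(b)}] Given $(J,Z_J)$, the set $I$ splits into blocks of at most $L$ sites, to which the restrictions of $Z$ are independent. Each possible value of such a restriction has conditional probability at least $\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
Let $q$ be a large integer and let $k$ be uniform modulo $q$. Under (H1), put $d=1$, and choose $D$ and $p>0$ such that all the entries of $P^r$ are at least $p$ for $r\ge D$. Take $q\ge D$ and $J=\{i\in I: i>D,\ i\equiv k \bmod q\}$. Under (H2), let $J$ consist of the sites having a coordinate congruent to $k$. In both cases $\PP(i\in J)\le d/q$, and every configuration on $J$ has positive probability. Part (b) follows from the Markov property, each site of $J$ being a block of its own.

Let $\Lip(G)$ be the largest change of $G$ caused by changing one coordinate. For a fixed $J$, let $\Pi_JG(z)=\E[G(Z)\,|\,Z_J=z_J]$. We claim that changing $z$ at one site $j\in J$ changes $\Pi_JG(z)$ by at most $C\Lip(G)$, with $C$ independent of $q$.

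Under (H2), Dobrushin's comparison theorem~\cite[Theorem~8.20]{G} bounds this change by $\Lip(G)\sum_i\sum_{r\ge0}(c^r)_{ij}\le\Lip(G)/(1-\vartheta)$. Under (H1), only the two gaps of $J$ adjacent to $j$ are affected. Read away from $j$, the conditioned chain in such a gap is an inhomogeneous Markov chain whose transitions do not depend on $z_j$. By Bayes' formula, its $D$-step transition probabilities are at least $p^2$ until it comes within $2D$ of the far end of the gap. Run two copies from the two values of $z_j$, independently until they meet and together afterwards. They differ on average at no more than $D/p^2+2D$ sites of the gap, and the claim follows.

Hence the average $T$ of the operators $\Pi_J$ satisfies $\Lip(TG)\le(Cd/q)\Lip(G)$. On $L^2(Z)$, $T$ is self-adjoint and nonnegative, and it preserves means. We pass from contraction to eigenvalues in the standard way, due to M.-F.~Chen (see~\cite[Theorem~13.1]{LP}). If $G$ is a centered eigenfunction with eigenvalue $\theta$, then for all $r$,
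\[
\theta^r\|G\|_2=\|T^rG\|_2\le|I|\,(Cd/q)^r\Lip(G),
\]
and so $\theta\le Cd/q$. For centered $G$, the left side of (a) is $\langle G,TG\rangle$. It remains to take $q\ge Cd/\ep$.
\end{proof}

A \emph{product model with constants $(K,\kappa)$} is a model satisfying~\eqref{eq:E} in which the hidden variables $Z_j$ are independent, and each takes finitely many values, all of probability at least $\kappa$. Conditioning on $(J,Z_J)$, and regarding each block as one site, gives a product model with constants $(K^L,\kappa)$.

\section{Bounds on the conditional laws}\label{s:bounds}

The index $n$ is omitted when no confusion can arise.

\subsection{Bounds on the centering and the scaling}

For a measurable set $A$ of observation vectors, let
\[
H_A(z)\coloneqq\sqrt{\ln(e/\PP_z(A))}\in[1,\infty].
\]
By~\eqref{eq:E}, $H_A$ is either finite everywhere or infinite everywhere. The next lemma is akin to reverse hypercontractivity~\cite{MOS}, and its use of entropy follows~\cite{IMR}.

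\begin{lem}\label{lem:H}
There is $C$, depending only on the constants of the model, such that $\Var H_A(Z)\le C$ whenever $H_A$ is finite. Consequently, for any $A$ and any two sets $\Omega_1,\Omega_2$ of hidden paths, each of probability at least $\ep$, there are $z_1\in\Omega_1$ and $z_2\in\Omega_2$ with
\begin{equation}\label{eq:two}
H_A(z_1)\le H_A(z_2)+2\sqrt{C/\ep}.
\end{equation}
\end{lem}

\begin{proof}
Consider first a product model. Fix $z$, and for each $j$ let $z^j$ differ from $z$ at most at $j$. The ratio $\PP_{z^j}(A)/\PP_z(A)$ is the mean under $\PP_z(\cdot\,|A)$ of a function of $X_j$ which has values in $[1/K,K]$ and has mean one under $\PP_z$. Therefore
\[
\Big|\ln\frac{\PP_{z^j}(A)}{\PP_z(A)}\Big|\le K\Big|\frac{\PP_{z^j}(A)}{\PP_z(A)}-1\Big|\le K^2e_j,
\]
where $e_j$ is the total variation distance between the laws of $X_j$ under $\PP_z(\cdot\,|A)$ and under $\PP_z$. Relative entropy with respect to a product measure dominates the sum of the relative entropies of the marginals. With Pinsker's inequality, this gives $2\sum_je_j^2\le\ln(1/\PP_z(A))\le H_A(z)^2$. Since $|H_A(z^j)-H_A(z)|\le K^2e_j/H_A(z)$, the Efron--Stein inequality yields $\Var H_A\le K^4/4$.

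In general, apply Lemma~\ref{lem:blocks} with $\ep=1/2$. The law of total variance gives $\Var H_A\le\frac12\Var H_A+K^{4L}/4$, which is the first claim. The average of $H_A$ over either $\Omega_k$ is then within $\sqrt{C/\ep}$ of $\E H_A$, and~\eqref{eq:two} follows. If $H_A\equiv\infty$, then~\eqref{eq:two} is trivial.
\end{proof}

\begin{prop}\label{prop:tight}
Under the assumptions of Theorem~\ref{thm:general}, $b_n(Z)/\beta_n\to1$ in probability, and the sequence $(a_n(Z)-\alpha_n)/\beta_n$ is tight.
\end{prop}

\begin{proof}
By~\eqref{eq:Q} there are sets of \emph{good} paths, of probability tending to one, on which the distance in~\eqref{eq:Q} tends to zero uniformly.

Suppose that the first claim fails. Then there are $\varrho>1$, $\ep>0$ and $q_n>0$ such that, along a subsequence, the sets
\[
\Omega_1=\{z\text{ good}:b_n(z)\le q_n\},\qquad\Omega_2=\{z\text{ good}:b_n(z)\ge\varrho^2q_n\}
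\]
both have probability at least $\ep$. Let $X'$ be a copy of $X$, conditionally independent of it given $Z$. The pair $(X,X')$ is the observation of a model satisfying~\eqref{eq:E} with $K^2$. Let $\eta=|\xi-\xi'|$, with $\xi'$ an independent copy of $\xi$. Fix $y>0$ and apply~\eqref{eq:two} to $A=\{|f_n(X)-f_n(X')|\ge\varrho yq_n\}$. For the resulting paths,
\[
\limsup\PP_{z_1}(A)\le\PP(\eta\ge\varrho y),\qquad\liminf\PP_{z_2}(A)\ge\PP(\eta>y/\varrho)\ge\PP(\eta\ge y).
\]
Thus $H(y)\coloneqq\sqrt{\ln(e/\PP(\eta\ge y))}$ satisfies $H(\varrho y)\le H(y)+C'$ for all $y>0$, with $C'$ independent of $y$. Since $F$ is nondegenerate, $H$ is finite at some $y>0$, and so $H(y)=O(\ln y)$. As $\PP(\eta\ge3y)\le2\PP(|\xi|>y)$, this contradicts (T). This is the only use of (T).

Now normalize so that $\alpha_n=0$ and $\beta_n=1$. Then~\eqref{eq:Q} holds with $b_n=1$, and we redefine good paths accordingly. Suppose that $a_n(Z)$ is not tight. After passing to a subsequence, and changing signs if necessary, there are $r_n\to\infty$ such that the sets $\Omega_1=\{z\text{ good}:a_n(z)\le0\}$ and $\Omega_2=\{z\text{ good}:a_n(z)\ge r_n\}$ have probabilities bounded below. For $A=\{W_n>r_n/2\}$, $\PP_z(A)$ tends uniformly to $0$ on $\Omega_1$ and to $1$ on $\Omega_2$. This contradicts~\eqref{eq:two}.
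\end{proof}

\subsection{Bounds on derivatives in a product model}

Consider a product model with constants $(K,\kappa)$. Complete the constant function $1$ to a real orthonormal basis of $L^2(Z_j)$, and identify $Z_j$ with the vector of the values of the $d_j$ other basis functions. Then $Z_j\in\R^{d_j}$ has mean zero and identity covariance, and $|Z_j|\le\kappa^{-1/2}$. Its values $u$, of probabilities $p_u$, are the vertices of a simplex, in which a point $y_j$ has barycentric coordinates $p_u(1+u\cdot y_j)$. Dot products are bilinear throughout. A displacement $h_j\in\CC^{d_j}$ changes these coordinates by $\theta_{j,u}\coloneqq p_u\,u\cdot h_j$, and
\begin{equation}\label{eq:bary}
\sum_u\theta_{j,u}=0,\qquad\sum_u\theta_{j,u}\,u=h_j,\qquad\sum_u|\theta_{j,u}|\le|h_j|.
\end{equation}

Call the possible values of $Z$ \emph{vertices}. A function $G$ on the vertices extends uniquely to a polynomial on $\prod_j\CC^{d_j}$ which is affine in each $y_j$. The extension is also denoted by $G$. Note that the extension of a product is not the product of the extensions. For a set $T$ of sites, let $\partial_TG$ be the tensor of the mixed derivatives in the $y_j$, $j\in T$. With $|\cdot|$ the Euclidean norm, set
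\[
\|G\|_{\lambda,y}^2\coloneqq\sum_T\lambda^{|T|}|\partial_TG(y)|^2,\qquad\lambda>0 .
\]
Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:growth}
|G(y+h)|\le\|G\|_{\lambda,y}\prod_j(1+|h_j|^2/\lambda)^{1/2}\le\|G\|_{\lambda,y}\,e^{|h|^2/(2\lambda)}.
\end{equation}
By orthonormality, $\E|\partial_TG(Z)|^2=\sum_{T'\supset T}|\partial_{T'}G(0)|^2$, and so
\begin{equation}\label{eq:parseval}
\E\|G\|_{\lambda,Z}^2=\sum_T(1+\lambda)^{|T|}|\partial_TG(0)|^2.
\end{equation}
A real point $y$ is \emph{admissible} if $\max_j|y_j-z_j|\le1/(2K)$ for some vertex $z$.

\begin{lem}\label{lem:smooth}
Let $G(z)=\E_z\,g(X)$ with $|g|\le1$, and let $\lambda=(2K)^{-2}$.
\begin{itemize}
\item[\textup{(a)}] $\|G\|_{\lambda,y}\le1$ at every admissible point $y$.
\item[\textup{(b)}] If $\lambda'=\sqrt{1+\lambda}-1$, then $\E\|G\|_{\lambda',Z}^2\le(\E|G(Z)|^2)^{1/2}$.
\end{itemize}
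\end{lem}

\begin{proof}
We have $G(y)=\int g\,d\bigotimes_jm_{j,y_j}$, where $m_{j,y_j}=\sum_up_u(1+u\cdot y_j)m_{j,u}$. If $y$ is admissible, then~\eqref{eq:E} and~\eqref{eq:bary} give $m_{j,y_j}\ge m_{j,z_j}/2$. So $m_{j,y_j}$ is a probability measure, and $m_{j,u}\le2Km_{j,y_j}$ for all $u$. Let $\ell_j(h_j)$ be the density of $\sum_u\theta_{j,u}m_{j,u}$ with respect to $m_{j,y_j}$. It is centered, linear in $h_j$ and bounded by $2K|h_j|$, and
\begin{equation}\label{eq:tilt}
G(y+h)=\E_y\Big[g(X)\prod_j\big(1+\ell_j(h_j)(X_j)\big)\Big].
\end{equation}
The map $\bigotimes_{j\in T}\ell_j$ has norm at most $(2K)^{|T|}$, and its range lies in the Hoeffding subspace of index $T$ of $L^2(\PP_y)$. Hence $|\partial_TG(y)|\le(2K)^{|T|}\|g_T\|_2$, where $g_T$ is the projection of $g$ on this subspace. These subspaces are orthogonal, which proves (a). By~\eqref{eq:parseval} and the Cauchy--Schwarz inequality,
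\[
\E\|G\|^2_{\lambda',Z}\le(\E|G(Z)|^2)^{1/2}\,(\E\|G\|^2_{\lambda,Z})^{1/2},
\]
and (b) follows from (a).
\end{proof}

By (b) and~\eqref{eq:growth}, a conditional expectation that is small in $L^2$ is small on a whole ball around most vertices. This will allow us to move in directions that depend on the vertex.

\subsection{Normality of the centering in a product model}

\begin{prop}\label{prop:core}
Consider a sequence of product models with fixed constants $(K,\kappa)$, and let $F$ satisfy \textup{(R)}. Assume that $a_n(Z)$ is tight, and that $\delta_n(Z)\to0$ in probability, where
\[
\delta_n(z)\coloneqq d_L\big(\Law(W_n-a_n(z)\,|\,Z=z),\,F\big).
\]
Then every subsequential limit law of $a_n(Z)$ is normal, possibly degenerate. It is degenerate if $F$ has no Gaussian factor.
\end{prop}

These assumptions are in force throughout the subsection. Let $\hF$ be the characteristic function of $F$, and choose $t_0>0$ such that $|\hF|\ge1/2$ on $[-t_0,t_0]$. Put
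\[
\varphi_t(z)\coloneqq\E_z\,e^{\ii tW}\quad(t\in\R),\qquad\psi_t\coloneqq\varphi_t/\hF(t)\quad(|t|\le t_0).
\]
For each $t$,
\begin{equation}\label{eq:phi}
\varphi_t(Z)-\hF(t)e^{\ii ta(Z)}\longrightarrow0\quad\text{in probability.}
\end{equation}
We first show that no single site matters. Let $r_j(G)\coloneqq|\partial_jG|^2+\sum_{l\ne j}|\partial_{\{j,l\}}G|^2$.

\begin{lem}\label{lem:infl}
For each $t$, $\max_jr_j(\varphi_t)(Z)\to0$ in probability.
\end{lem}

\begin{proof}
Let $j=j_n$ be any sequence of sites, and let $Z^j$ be $Z$ with its $j$th coordinate resampled. We claim that $a(Z)-a(Z^j)\to0$ in probability. Otherwise, by tightness, along a subsequence there are vertices $z,z'$ differing only at $j$, such that $\delta_n(z)$ and $\delta_n(z')$ tend to $0$, $a(z)\to c$ and $a(z')\to c'\ne c$. The inequalities $K^{-1}\nu_z\le\nu_{z'}\le K\nu_z$ pass to the weak limits $\Law(\xi+c)$ and $\Law(\xi+c')$, contradicting (R). By~\eqref{eq:phi}, therefore,
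\begin{equation}\label{eq:infl}
\max_j\E|\partial_j\varphi_t(Z)|^2=\tfrac12\max_j\E|\varphi_t(Z)-\varphi_t(Z^j)|^2\longrightarrow0.
\end{equation}

Write $\varphi_t=G+G'$, where $G$ collects the monomials of degree at most $k$. By~\eqref{eq:parseval} and Lemma~\ref{lem:smooth}(a),
\[
\sum_j\E\, r_j(G')=\sum_{|T|>k}|T|^2|\partial_T\varphi_t(0)|^2\le\sup_{l>k}\,l^2(1+\lambda)^{-l},
\]
which is small for large $k$, uniformly in $n$. On polynomials of degree at most $k$, the $L^4$ norm is at most a constant $C(k,\kappa)$ times the $L^2$ norm~\cite[Theorem~10.21]{O}. By Minkowski's inequality, $\|r_j(G)\|_2\le C\,\E\, r_j(G)\le Ck\,\E|\partial_j\varphi_t|^2$. Since $\sum_j\E|\partial_j\varphi_t|^2\le4K^2$, \eqref{eq:infl} gives $\E\sum_jr_j(G)^2\to0$ for fixed $k$. The lemma follows from $r_j(\varphi_t)\le2r_j(G)+2r_j(G')$.
\end{proof}

Next, consider the countably many functions defined on the vertices by
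\begin{equation}\label{eq:D}
D=\psi_t\psi_{-t}-1\qquad\text{or}\qquad D=\varphi_{kt}-\hF(kt)\,\psi_t^k,
\end{equation}
where $t\in(0,t_0]$ is rational and $k\ge1$. By~\eqref{eq:phi}, each of them tends to zero in $L^2$. Each is also the conditional expectation of a bounded function of $k'=\max(k,2)$ conditionally independent copies of $X$. These copies form a product model with constants $(K^{k'},\kappa)$. So Lemma~\ref{lem:smooth}(b) provides $\lambda_D>0$, independent of $n$, such that $\|D\|_{\lambda_D,Z}\to0$ in probability.

Call a sequence of vertices $z=z_n$, indexed by an infinite set of integers $n$, \emph{regular} if all of the following tend to zero along it: $\delta_n(z)$; $\max_jr_j(\varphi_t)(z)$ for each rational $t$; and $\|D\|_{\lambda_D,z}$ for each $D$ in~\eqref{eq:D}. These countably many quantities tend to zero in probability. So a regular sequence can be chosen within any sequence of sets whose probabilities are bounded below. In particular, \emph{a quantity which tends to zero along every regular sequence tends to zero in probability.}

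The next lemma is the heart of the proof. Its use of Hadamard's factorization theorem is modeled on the classical proof of Cram\'er's decomposition theorem~\cite{Cr}.

\begin{lem}\label{lem:line}
Let $z=z_n$ be regular, and let $h=h_n$ be real vectors with $|h|\le1$ and $\max_j|h_j|\to0$. Then there are $\gamma\in\R$ and a subsequence along which, for every rational $t$,
\begin{equation}\label{eq:line}
e^{-\ii ta(z)}\varphi_t(z+sh)\longrightarrow\hF(t)\,e^{\ii t\gamma s},
\end{equation}
locally uniformly in $s\in\CC$. If $\gamma\ne0$, then $F$ has a Gaussian factor.
\end{lem}

\begin{proof}
By~\eqref{eq:bary}, $h=h^+-h^-$, where $h_j^\pm=\sum_{u\ne z_j}\theta_{j,u}^\pm(u-z_j)$ and $\theta^\pm$ denote positive and negative parts. Moreover $|h_j^\pm|\le2\kappa^{-1/2}|h_j|$. By~\eqref{eq:growth}, Lemma~\ref{lem:smooth}(a) and Montel's theorem, there is a subsequence along which, for all rational $t$,
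\[
e^{-\ii ta(z)}\varphi_t(z+s_1h^++s_2h^-)\longrightarrow\Phi_t(s_1,s_2),
\]
locally uniformly on $\CC^2$, with $\Phi_t$ entire. Put $\Psi_t=\Phi_t/\hF(t)$ for $|t|\le t_0$.

Fix $s_1,s_2\ge0$ and let $y=z+s_1h^++s_2h^-$. For large $n$, $y$ is the mean of a random vertex $\tilde Z$ with independent coordinates, where $\tilde Z_j$ takes the value $u\ne z_j$ with probability $s_1\theta^+_{j,u}+s_2\theta_{j,u}^-$. Thus $G(y)=\E G(\tilde Z)$ for every function $G$ on the vertices. By the Efron--Stein inequality and Lemma~\ref{lem:smooth}(a),
\[
\E|\varphi_t(\tilde Z)-\varphi_t(y)|^2\le\sum_j\E|\partial_j\varphi_t(\tilde Z)|^2\;\E|\tilde Z_j-z_j|^2\le\frac{16K^2}{\kappa}(s_1+s_2)\max_j|h_j|\to0 .
\]
Hence, for $D$ as in~\eqref{eq:D}, $D(y)=\E D(\tilde Z)$ differs by $o(1)$ from the same polynomial expression in the numbers $\varphi_{t'}(y)$. On the other hand, $D(y)\to0$ by regularity and~\eqref{eq:growth}. So, for rational $t\in(0,t_0]$ and $k\ge1$,
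\begin{equation}\label{eq:ident}
\Psi_t\Psi_{-t}=1,\qquad\Phi_{kt}=\hF(kt)\,\Psi_t^k
\end{equation}
on $[0,\infty)^2$, and therefore on $\CC^2$.

From now on, restrict these functions to the line $(s_1,s_2)=(s,-s)$. The entire function $\Psi_t$ has no zeros by~\eqref{eq:ident}. Also $\Psi_t(0)=1$, since $\delta_n(z)\to0$, and $|\Psi_t(s)|\le2e^{2K^2|s|^2}$ by~\eqref{eq:growth}. Hadamard's theorem gives
\[
\Psi_t(s)=\exp\big(\ii(\gamma_ts+\gamma_t's^2)\big).
\]
For real $s$ we have $\Psi_{-t}(s)=\overline{\Psi_t(s)}$, so that $|\Psi_t(s)|=1$. Thus $\gamma_t$ and $\gamma_t'$ are real. For each real $s$, the point $z+sh$ is admissible when $n$ is large, and so Lemma~\ref{lem:smooth}(a) gives
\[
|\gamma_t+2\gamma_t's|=|\Psi_t'(s)|\le4K .
\]
It follows that $\gamma_t'=0$. Any two positive rationals are integer multiples of a common one. Hence, by~\eqref{eq:ident}, $\gamma\coloneqq\gamma_t/t$ does not depend on $t$, and~\eqref{eq:line} holds for all positive rational $t$. Negative $t$ follow by conjugation.

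For the last claim, let $\ell_j=\ell_j(h_j)(X_j)$ be the variables in~\eqref{eq:tilt} at the point $y=z$. Under $\PP_z$ they are real, independent and centered, with $|\ell_j|\le2K|h_j|$. Along a further subsequence, $\sum_j\E_z\ell_j^2\to\sigma^2\le4K^2$. Then $\sum_j\ell_j^2\to\sigma^2$ boundedly in probability, and $\sum_j|\ell_j|^3\to0$ uniformly. So, with $\ell=\sum_j\ell_j$ and $w$ real,
\[
\prod_j(1+\ii w\ell_j)-e^{\ii w\ell+\sigma^2w^2/2}\longrightarrow0\quad\text{in }L^1(\PP_z).
\]
Taking $s=\ii w$ in~\eqref{eq:line}, and using~\eqref{eq:tilt},
\[
\E_z\,e^{\ii t(W-a(z))+\ii w\ell}\longrightarrow\hF(t)\exp(-t\gamma w-\sigma^2w^2/2).
\]
Choose $w=-\lambda\gamma t$, with $\lambda=(2K)^{-2}$. The sequence $W-a(z)-\lambda\gamma\ell$ is tight under $\PP_z$. Any limit law $F'$ of it has characteristic function $\hF(t)e^{vt^2/2}$, for rational $t$ and hence for all $t$, where $v=\lambda\gamma^2(2-\lambda\sigma^2)\ge\lambda\gamma^2$. Thus $F=F'*N(0,v)$.
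\end{proof}

Fix now a rational $t\in(0,t_0]$, write $\psi=\psi_t$, and define on the vertices the vector field $V\coloneqq\overline{\psi}\,\nabla\psi$. By Lemma~\ref{lem:smooth}(a), $|\psi|$, $|\nabla\psi|$ and the operator norm $\|\nabla^2\psi\|$ are bounded on the vertices, uniformly in $n$. Write $z'\sim_jz$ if the vertices $z$ and $z'$ differ at most at $j$.

\begin{lem}\label{lem:flat}
We have $|\mathrm{Re}\,V(Z)|\to0$ in probability. There are uniformly bounded functions $e_n\ge0$, with $e_n(Z)\to0$ in probability, such that for all vertices $z$ and all real vectors $w$,
\begin{equation}\label{eq:flat}
\sum_j\max_{z'\sim_jz}\big|(V(z')-V(z))\cdot w\big|^2\le e_n(z)\,|w|^2 .
\end{equation}
If $F$ has no Gaussian factor, then $|\nabla\psi(Z)|\to0$ in probability.
\end{lem}

\begin{proof}
Let $R\coloneqq\psi\nabla^2\psi-\nabla\psi\otimes\nabla\psi$, a complex symmetric matrix. Let $z$ be a regular sequence, at which everything is now evaluated, and let $h$ be any sequence of real unit vectors. Choose $\ep_n\to0$ so slowly that $\max_jr_j(\psi)^{1/2}/\ep_n\to0$. Write $h=h'+h''$, where $h''$ consists of the components with $|h_j|>\ep_n$. Then $\sum_j|h_j''|\le1/\ep_n$, and so $\nabla\psi\cdot h''\to0$ and $|\nabla^2\psi\,h''|\to0$.

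Apply Lemma~\ref{lem:line} to $h'$, and differentiate~\eqref{eq:line} at $s=0$. Every subsequence then has a further one along which
\[
e^{-\ii ta(z)}\big(\psi,\ \nabla\psi\cdot h,\ h\cdot\nabla^2\psi\,h\big)\longrightarrow\big(1,\ \ii t\gamma,\ -t^2\gamma^2\big)
\]
for some real $\gamma$, which vanishes if $F$ has no Gaussian factor. It follows that $\mathrm{Re}\,V\cdot h\to0$ and $h\cdot Rh\to0$. The sequence $h$ is arbitrary, and the real and imaginary parts of $R$ are symmetric. Hence $|\mathrm{Re}\,V|\to0$ and $\|R\|\to0$, and also $|\nabla\psi|\to0$ if $F$ has no Gaussian factor. Next, the matrix $M\coloneqq\overline\psi\,\nabla^2\psi+\overline{\nabla\psi}\otimes\nabla\psi$ satisfies
\[
|\psi|^2M=\overline\psi^{\,2}R+2\,\mathrm{Re}\,V\otimes V .
\]
Since $|\psi|\to1$, we get $\|M\|\to0$. All these limits hold along every regular sequence, and therefore in probability.

Finally, let $z$ be any vertex, let $z'\sim_jz$ and put $\zeta=z'-z$, so that $|\zeta|\le2\kappa^{-1/2}$. Both $\psi$ and $\nabla\psi\cdot w$ are affine in the $j$th variable, whence
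\[
(V(z')-V(z))\cdot w=\zeta\cdot M(z)w+\overline{(\nabla\psi(z)\cdot\zeta)}\;\big(\zeta\cdot\nabla^2\psi(z)w\big).
\]
As $\zeta$ is supported on the $j$th component, squaring and summing over $j$ gives~\eqref{eq:flat} with $e_n=C(\|M\|^2+\max_j|\partial_j\psi|^2)$.
\end{proof}

Lemma~\ref{lem:flat} says that the phase of $\psi$ has a small Hessian. That a small Hessian implies normality is the principle behind second order Poincar\'e inequalities~\cite{C2}. We use it here to derive P\'olya's functional equation~\cite{P}.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Pass to a subsequence along which $a(Z)$ converges in law, and let $\chi$ be the characteristic function of the limit. Let $v=\mathrm{Im}\,V$. We have $|\psi|^2\nabla\psi=\psi V$, and $|\psi(Z)|\to1$ in probability. So by Lemma~\ref{lem:flat},
\begin{equation}\label{eq:grad}
\E\,|\nabla\psi(Z)-\ii\,\psi(Z)v(Z)|^2\longrightarrow0 .
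\end{equation}

For $r\in[0,1]$, obtain $Z'$ from $Z$ by keeping each coordinate with probability $r$ and resampling it otherwise. Set $\Gamma=v(Z)\cdot v(Z')$. The pairs $(Z_j,Z_j')$ are independent. If $(Y,Y')$ is $(Z,Z')$ with the $j$th pair resampled, then $\Gamma$ changes by
\[
(v(Y)-v(Z))\cdot v(Z')+v(Y)\cdot(v(Y')-v(Z')).
\]
Bound the first term by the maximum over the $j$-neighbors of $Z$, and the second by the maximum over the $j$-neighbors of $Y'$. Since $(Y,Y')$ has the law of $(Z,Z')$, the Efron--Stein inequality and~\eqref{eq:flat} give
\begin{equation}\label{eq:Gamma}
\Var\Gamma\le\E\big[e_n(Z)|v(Z')|^2+e_n(Z')|v(Z)|^2\big]\longrightarrow0,
\end{equation}
uniformly in $r$.

For any functions $G$ and $G'$ we have $\E[G(Z)G'(Z')]=\sum_Tr^{|T|}\,\partial_TG(0)\cdot\partial_TG'(0)$, and so
\[
\frac{d}{dr}\,\E[G(Z)G'(Z')]=\E[\nabla G(Z)\cdot\nabla G'(Z')].
\]
Apply this to $A(r)=\E[\psi(Z)\psi(Z')]$ and $B(r)=\E[\psi(Z)\overline{\psi(Z')}]$. By~\eqref{eq:grad} and~\eqref{eq:Gamma}, uniformly in $r$,
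\[
A'(r)=-A(r)\,\E\Gamma+o(1),\qquad B'(r)=B(r)\,\E\Gamma+o(1).
\]
Hence $A(1)B(1)-A(0)B(0)\to0$. Since $\psi(Z)-e^{\ii ta(Z)}\to0$ boundedly in probability, this says that
\begin{equation}\label{eq:polya}
\chi(2t)=\chi(t)^2|\chi(t)|^2 .
\end{equation}
This holds for all rational $t\in(0,t_0]$, and so for all $|t|\le t_0$.

Near the origin, write $\ln\chi=\chi_1+\ii\chi_2$ with $\chi_1,\chi_2$ real. By~\eqref{eq:polya}, the functions $\chi_1(t)/t^2$ and $\chi_2(t)/t$ are invariant under $t\mapsto t/2$. In particular $1-|\chi(t)|^2=O(t^2)$, so the limit law has a finite variance. Both functions then have limits at $0$, and are therefore constant near $0$. Thus $\chi$ agrees near the origin with a normal characteristic function. The limit law has normal moments, and so it is normal.

If $F$ has no Gaussian factor, then $\E|\psi(Z)-\E\psi(Z)|^2\le\E|\nabla\psi(Z)|^2\to0$. Hence $|\chi|=1$ on $[-t_0,t_0]$, and the limit law is degenerate.
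\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:tight}, we may assume that $\alpha_n=0$, that $b_n=\beta_n=1$, and that $a_n(Z)$ is tight. Let $\Lambda$ be the limit law of $a_n(Z)$ along a subsequence. Choose a convergence determining sequence of continuous functions $g_k:\R\to[-1,1]$, and metrize weak convergence by
\[
\mathsf d(\nu,\nu')^2=\sum_{k\ge1}2^{-k}(\nu(g_k)-\nu'(g_k))^2 .
\]
Fix $\ep>0$ and take $J$ from Lemma~\ref{lem:blocks}. By part (a) of that lemma,
\[
\E\,\mathsf d\big(\Law(a_n(Z)\,|\,J,Z_J),\ \Law a_n(Z)\big)^2\le\ep .
\]
By tightness, there is a function $w\ge0$, tending to infinity at infinity, such that $\E\, w(a_n(Z))\le1$ for all $n$. Let $\delta_n(Z)$ be the distance in~\eqref{eq:Q}. By Markov's inequality, for each $n$ there is a value of $(J,Z_J)$ for which the squared distance above is at most $4\ep$, and
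\[
\E[w(a_n(Z))\,|\,J,Z_J]\le4,\qquad\E[\delta_n(Z)\,|\,J,Z_J]\le4\,\E\,\delta_n(Z).
\]
Conditioning on these values gives a sequence of product models, with constants $(K^L,\kappa)$, to which Proposition~\ref{prop:core} applies. So $\Lambda$ is within distance $2\sqrt\ep$ of a normal law, and this law is degenerate if $F$ has no Gaussian factor. The normal laws (point masses included) form a weakly closed set, and so do the point masses. Letting $\ep\to0$, we find that $\Lambda$ is normal, and that it is degenerate if $F$ has no Gaussian factor.

Since $0$ is a median of $\Lambda$, we have $\Lambda=N(0,\tau^2)$. By tightness, the possible values of $\tau$ have a finite supremum $\tau^*$. Choose $\tau_n\in[0,\tau^*]$ to minimize $d_L(a_n(Z),\tau_n\cN)$. This distance then tends to zero. Finally, by~\eqref{eq:Q},
\[
\E\,e^{\ii tW_n}=\hF(t)\,\E\,e^{\ii ta_n(Z)}+o(1)=\hF(t)\,e^{-\tau_n^2t^2/2}+o(1),
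\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $\omega(\delta)$ be the supremum of $d_\cN(\Law W)$ over all models with the given constants, and over all $f$ with $\E\,d_\cN(\nu_Z)\le\delta$. Take any sequence of models and functions with $\E\,d_\cN(\nu_Z)\to0$. Choosing nearly optimal $a_n(z)$ and $b_n(z)$ for each $z$ gives~\eqref{eq:Q} with $F=N(0,1)$. By Theorem~\ref{thm:general}, $(W_n-\alpha_n)/(\beta_n\sqrt{1+\tau_n^2})$ converges in law to $\cN$. The limit has a continuous distribution function, so $d_\cN(\Law W_n)\to0$. Hence $\omega(\delta)\to0$.
\end{proof}

\begin{rem}
Since no moments are assumed, the norming constants need not be the mean and the standard deviation of $W_n$. By the convergence of types theorem, these can be used for an asymptotically normal sequence whenever $(W_n-\E W_n)^2/\Var W_n$ is uniformly integrable.
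\end{rem}

\section{Applications}\label{s:app}

A central limit theorem for independent variables whose laws may be any of the emission laws now has a hidden Markov counterpart. We give a general statement for words, which also covers fully observed Markov chains. It is followed by two examples in which the conditional mean is a nonlocal function of the hidden path.

\subsection{Random words}

\begin{cor}\label{cor:words}
Let $\mathcal A$ be a finite alphabet and let $f_n:\mathcal A^n\to\R$ be any functions. Assume that $f_n$ is asymptotically normal for every triangular array of independent letters whose probabilities are bounded away from zero. Then $f_n(X)$ is asymptotically normal when $X$ is generated by
\begin{itemize}
\item[\textup{(a)}] a hidden Markov model satisfying \textup{(H1)}, with a positive emission matrix; or
\item[\textup{(b)}] a stationary Markov chain on $\mathcal A$ with a positive transition matrix.
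\end{itemize}
\end{cor}

\begin{proof}
For (a), apply the assumption to the array given by the worst hidden path for each $n$. This shows that $\max_zd_\cN(\nu_z)\to0$, and Theorem~\ref{thm:normal} applies.

For (b), let $Q$ be the transition matrix and $\pi$ its stationary law. Let $U$ be the stochastic matrix with all entries equal, and put
\[
A=(1-\eta)\mathrm{Id}+\eta U,\qquad B=(Q-\eta UQ)/(1-\eta).
\]
For small $\eta>0$, both matrices are positive and stochastic, and $AB=Q$. Draw $Y_0$ from $\pi A$, and then successively $X_i$ from $B(Y_{i-1},\cdot)$ and $Y_i$ from $A(X_i,\cdot)$. The sequence $X$ is the given chain. The pairs $Z_i=(Y_{i-1},Y_i)$ form an irreducible and aperiodic Markov chain. Given $Z$, the $X_i$ are independent, with positive weights proportional to $B(Y_{i-1},x)A(x,Y_i)$. So (a) applies.
\end{proof}

Theorem~\ref{thm:normal} has content even for iid letters with a fixed law $\pi$. Let $Z$ be an iid word, and obtain $X$ by resampling each letter of $Z$ with a fixed probability $\eta>0$. Then $X$ is iid and~\eqref{eq:E} holds on the support of $\pi$. So to prove that $f_n(X)$ is asymptotically normal, it suffices to prove this for the fluctuation caused by an arbitrarily small fixed amount of noise around a typical word.

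\subsection{Linear rank statistics}

Let $X_1,\dots,X_n$ be real, with ranks $R_1,\dots,R_n$. Given constants $c_i=c_{n,i}$ with average $\bar c$, let
\[
S_n=\sum_{i=1}^nc_i\,\phi\big(R_i/(n+1)\big).
\]
Here $\phi$ is the difference of two nondecreasing, square integrable and locally absolutely continuous functions on $(0,1)$. H\'ajek~\cite[Theorem~2.3]{Ha} proved that, for each $\eta>0$, the standardized $S_n$ converges to $\cN$, uniformly over all constants $c_i$ and all independent $X_i$ with continuous distribution functions such that $\Var S_n>\eta n\max_i(c_i-\bar c)^2$. Applying this under $\PP_z$, and then Theorem~\ref{thm:general}, gives the next result with no further condition on the scores.

\begin{cor}
Let $X$ satisfy \textup{(H1)} and~\eqref{eq:E}, with atomless emission laws on $\R$. Assume that, for some $\eta>0$, $\Var(S_n\,|\,Z)>\eta n\max_i(c_i-\bar c)^2$ with probability tending to one. Then $S_n$ is asymptotically normal, and the ratio of $\Var(S_n\,|\,Z)$ to its median tends to one in probability.
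\end{cor}

\subsection{Wigner matrices with a hidden variance profile}

Let $\mathcal L$ be the class of the laws of $u(\cN)$, where $u$ is twice continuously differentiable with $u'$ and $u''$ bounded. Let $A_n$ be the symmetric $n\times n$ matrix with entries $X_{ij}/\sqrt n$ for $i\le j$, and let $p_n=o(\ln n)$ be positive integers. Chatterjee~\cite[Theorem~4.2]{C2} proved that the standardized trace of $A_n^{p_n}$ converges to $\cN$ when the $X_{ij}$ are independent and symmetric about zero, with laws in $\mathcal L$. The bounds on $u'$ and $u''$ must be uniform, and the variances must be bounded above and below. Applying this along the worst hidden configurations, and then Theorem~\ref{thm:normal}, gives the following.

\begin{cor}
Let $(m_s)_{s\in\cS}$ be nondegenerate symmetric laws in $\mathcal L$ satisfying~\eqref{eq:E}, possibly with different variances. Let the $X_{ij}$, $i\le j$, be emitted with these laws, either by a chain as in \textup{(H1)} which visits the entries in any deterministic order, or by a field as in \textup{(H2)}. If $p_n=o(\ln n)$, then $\mathrm{Tr}\,A_n^{p_n}$ is asymptotically normal.
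\end{cor}

\begin{rem}
The question which motivated~\cite{HK} is the asymptotic normality of the length of the longest common subsequences of two dependent words. When the pairs of letters are emitted by a chain as in (H1) with a positive emission matrix, Theorem~\ref{thm:normal} removes the dependence from this question. It suffices to treat independent pairs whose laws are read along a typical hidden path, and the centering and the scaling never have to be identified. We do not settle that independent problem here.
\end{rem}

\end{document}
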